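# Tight Bounds for Dynamic Revenue Sharing with Independent Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange that runs second price auctions for a publisher may keep at most a fraction $\alpha$ of the revenue and must cover the publisher's opportunity cost. Balseiro, Lin, Mirrokni, Paes Leme and Zuo showed that the exchange gains by meeting these obligations in aggregate over $T$ auctions. Their benchmark is the profit available when the obligations hold only in expectation. We determine how large the gain can be and how fast the benchmark can be approached. Our main results assume a constant cost, $n\ge2$ independent bidders with continuous and possibly different distributions, and a quasi-concave profit function that attains its maximum.

Meeting the obligations auction by auction always earns a fraction $1-(1-\alpha)(1-1/n)^n\ge 1-(1-\alpha)/e$ of the benchmark, and the first constant is tight. For $T$ auctions, we construct and solve exactly a market where the best adaptive policy loses a fraction asymptotic to $(1-\alpha)\sqrt{(1-1/n)\ln T/(4\pi T)}$. The loss is asymptotically twice as large under prefix constraints. A policy with at most two reserve prices does as well in every market satisfying our assumptions, up to $O_\alpha(T^{-5/9})$. The worst-case loss of the refund policy of Balseiro et al. is exactly $1/\alpha$ times our lower bound, and its stated $O(\sqrt T)$ guarantee fails without a tail condition.

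## 1 Introduction

Publishers sell much of their display inventory through exchanges, under contracts with two clauses. The exchange keeps at most a share $\alpha$ of what buyers pay, and the publisher receives at least its opportunity cost $c$ per impression sold. A cheap sale is limited by the cost clause and an expensive sale by the share clause. If the accounts are settled over many auctions, the exchange can offset one kind of sale against the other.

Balseiro, Lin, Mirrokni, Paes Leme and Zuo [1] introduced this idea as *dynamic revenue sharing*. They solved the problem when the clauses apply to each auction and when they apply in expectation. They turned the second solution into a *refund policy*, which posts one reserve price and settles after $T$ auctions. They also studied a *prefix* contract, in which the cost is paid on every sale and the cumulative share is respected at all times. In their experiments, the refund policy raised profit by about 9% over a fixed split.

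Two questions remain. Could a better dynamic scheme multiply the profit of the per-auction scheme? And how long must the settlement period be before the gain is realized? The bounds in [1] depend on the bid distribution and come without matching examples. We show that, for independent bidders under their quasi-concavity assumption, both questions have sharp answers that do not depend on the distribution. The same market is the worst case for both.

### 1.1 Our Results and Techniques

As in [1], the exchange runs second price auctions with an anonymous reserve, knows the bid distribution, and faces truthful agents. The cost is constant. Except in Section 5, we assume independent continuous bids and a quasi-concave profit function with a maximizer (Assumption 2.1). Losses are fractions of the in-expectation optimum $\bar J$.

**Single Period Revenue Sharing.** The optimal per-auction policy loses at most $(1-\alpha)(1-1/n)^n$, and this is tight (Theorem 3.2). At $\alpha=0.25$, no dynamic scheme improves on it by more than 38.2%. We also find the exact worst case for each match rate.

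**Multi Period Revenue Sharing.** We compute the optimal adaptive profit in a shifted equal-revenue market for every $n$, $T$ and $\alpha$, under both contracts (Theorem 4.1). The loss is $(1-\alpha)L_T/T$, where $L_T$ is an explicit random walk expectation of order $\sqrt{T\ln T}$.

**Comparative Analysis.** Both assumptions matter. Without quasi-concavity, the worst ratio of the per-auction policy to the best fixed-reserve dynamic scheme is asymptotic to $\sqrt{2\alpha}$ for small $\alpha$. With correlated bids, the worst ratio to $\bar J$ is $\alpha$, and no finite horizon improves it.

**Heuristic Policies.** The worst-case loss of the refund policy is exactly $\frac{1-\alpha}{\alpha}L_T/T$ (Theorem 6.2). We remove the factor $1/\alpha$ with a policy that uses the account balance only once when choosing reserves (Theorem 6.4). This identifies the best possible guarantee up to $O_\alpha(T^{-5/9})$.

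The main tool is a comparison in convex order (Lemma 6.1). At an optimal reserve, the price deviates from its average no more than it does in an equal-revenue market with the same profit.

### 1.2 Related Work

**Revenue Sharing.** Gomes and Mirrokni [6] and Niazadeh et al. [10] study static schemes. For the dynamic model, the best earlier bounds we know are the additive comparison in [1, Proposition 5.2] and the $O(\sqrt T)$ bound in [1, Theorem 6.1]. The model, the Lagrangian relaxation and the payment rules below are from [1].

**Simple Auctions and Risk.** The constant $1-1/e$ is familiar from the ex ante relaxation of Chawla et al. [4] and Yan [14]. For identical regular bidders, their technique yields the $\alpha\to0$ form of Theorem 3.2. Equal-revenue distributions are standard extremal examples in that literature. Jin et al. [8] compare anonymous reserves with anonymous prices by bounding the law of the second bid through that of the first. The first step of our Lemma 3.1 is of this kind.

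Sundararajan and Yan [12] and Bhalgat et al. [2] study sellers with concave utility. Proposition 5.1 uses the device, noted in [2], of applying the utility function to the bids. Bojko et al. [3] compare the variance of revenue across payment rules, whereas we fix the rule and compare markets.

**Revenue Management.** With limited inventory, a fixed price loses $O(\sqrt T)$ against the fluid benchmark [5]. Re-solving reduces this to $\Theta(\ln T)$ for smooth nondegenerate demand with bounded noise [7, 13]. The constants in the logarithmic bounds depend on the instance. Our guarantees hold uniformly over markets, with no bound on bids, variances or curvature.

## 2 Preliminaries

**Setting.** Fix $\alpha\in(0,1)$ and $c>0$, and put $\bar c=c/(1-\alpha)$ and $k=\bar c-c=\alpha\bar c$. In each of $T$ periods, $n\ge2$ buyers submit nonnegative bids. Bid vectors are i.i.d. across periods. With $b^{\mathsf f},b^{\mathsf s}$ the two highest bids, the profit function is
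$$\Pi(r,c')=\mathbb E\big[\mathbf 1\{b^{\mathsf f}\ge r\}(\max(r,b^{\mathsf s})-c')\big].$$

**Assumption 2.1.** *The bids in an auction are independent and atomless. For each $c'\in[0,c]$, the function $\Pi(\cdot,c')$ is finite and quasi-concave, and attains a positive maximum.*

We call such a market *standard*. For a reserve $r\ge 0$, define
$$q(r)=\Pr[b^{\mathsf f}\ge r],\qquad Z(r)=\mathbf 1\{b^{\mathsf f}\ge r\}(\max(r,b^{\mathsf s})-\bar c),\qquad m(r)=\mathbb E Z(r).$$
We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

**Contracts.** A policy may randomize and may choose each reserve using all past bids. Let $N_t$ count the sales up to period $t$, and let $S_t=Z_1+\dots+Z_t$ sum the realized values of $Z$. Revenue up to $t$ is $\bar cN_t+S_t$, so the seller's share is $cN_t+(1-\alpha)S_t$.

- The *single period* contract imposes both clauses on each sale. A sale at price $x$ earns $u(x)=\min(x-c,\alpha x)$. The optimal profit is $J^S=T\sup_r\sigma(r)$, where $\sigma(r)=kq(r)+\alpha\mathbb EZ(r)^+-\mathbb EZ(r)^-$.
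- The *multi period* contract imposes both clauses on the totals, with a final refund allowed. The least total payout is $cN_T+(1-\alpha)S_T^+$. The optimal profit is $J^M$.
- The *prefix* contract imposes the cost clause on each sale and the share clause on each prefix. Cumulative payout minus $cN_t$ must then be non-decreasing and at least $(1-\alpha)S_t$. The least total payout is $cN_T+(1-\alpha)\max_{0\le t\le T}S_t$. The optimal profit is $J^P$.

Let $\bullet$ stand for $M$ or $P$, with $A^M=\{0,T\}$ and $A^P=\{0,\dots,T\}$. With the least payouts,
$$\text{profit}=kN_T+S_T-(1-\alpha)\max_{t\in A^\bullet}S_t=kN_T+\alpha S_T-(1-\alpha)B^\bullet(Z_1,\dots,Z_T),\tag{1}$$
where the *deficit* is
$$B^M(z_1,\dots,z_t)=(z_1+\dots+z_t)^-,\qquad B^P(z_1,\dots,z_t)=\max_{1\le s\le t}(z_s+\dots+z_t)^-.$$
Both deficits are non-increasing, subadditive and positively homogeneous, and $B^M\le B^P$.

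**Benchmark.** We replace the multiplier $\mu$ of [1] by $\nu=1-\mu(1-\alpha)$ and set
$$h(\nu)=\sup_r\{kq(r)+\nu m(r)\}=\nu\sup_r\Pi(r,\bar c-k/\nu),\qquad V=\inf_{\alpha\le\nu\le1}h(\nu),\qquad \bar J=TV.$$
By (1), profit is at most $kN_T+\nu S_T$ for every $\nu\in[\alpha,1]$. Hence $J^S\le J^P\le J^M\le\bar J$.

A pair $(\nu,r)$ is *optimal* if $r$ attains $h(\nu)$. An optimal pair is *balanced* if $m(r)=0$, or $\nu=1$ and $m(r)\le0$, or $\nu=\alpha$ and $m(r)\ge0$.

**Lemma 2.2.** *In a standard market, every optimal pair $(\nu,r)$ lies in a connected set of optimal pairs that is contained in $[\nu,1]\times[r,\infty)$ and includes a pair with first coordinate $1$. A balanced pair exists, and every balanced pair has $h(\nu)=V>0$.*

We fix a balanced pair $(\nu_0,r_0)$ and write $q_0=q(r_0)$ for its match rate and $m_0=m(r_0)$. When optimal reserves are unique, $r_0$ is the reserve of [1, Theorem 4.1].

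**The equal-revenue market.** Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. In the market $\mathcal E(w)$, buyer $i$ bids $c+w/(nU_i)$. Let $Y$ be the second largest of the numbers $1/(nU_i)$, and let
$$g(z)=1-\big((1-z/n)^+\big)^n.$$
For $y>0$ and $z=1/y$, the largest of these numbers exceeds $y$ with probability $g(z)$, and
$$\Pr[Y>y]=g(z)-zg'(z),\qquad \mathbb E(Y-y)^+=1-yg(1/y),\qquad \mathbb EY=1.\tag{2}$$
Hence in $\mathcal E(w)$ we have $\Pi(r,c)=w$ for every $r$. It follows that $\Pi(r,c')=w+(c-c')q(r)$ and $m(r)=w-kq(r)$. In particular, this market is standard.

For independent copies $Y_t$ of $Y$, let $W_t=\sum_{s\le t}(Y_s-1)$ and
$$L^\bullet_T=\mathbb E\max_{t\in A^\bullet}W_t=\mathbb E B^\bullet(Y_1-1,\dots,Y_T-1).$$
These numbers depend only on $n$ and $T$, and are non-decreasing in $T$.

**Lemma 2.3.** *We have $L_1^\bullet=(1-1/n)^n$. For fixed $n$ and $T\to\infty$,*
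$$L_T^M\sim\sqrt{\frac{(1-1/n)\,T\ln T}{4\pi}},\qquad L_T^P\sim2L_T^M.$$
*Moreover, with $\kappa_t=\sqrt{t\ln(et)}$, for all $n$, $t$ and $a\ge0$,*
$$\mathbb E\big(B^P(Y_1-1,\dots,Y_t-1)-a\big)^+\le e^2\kappa_te^{-a/\kappa_t}.\tag{3}$$

All proofs are in Appendix A.

## 3 Guarantee of the Single Period Scheme

Proposition 5.2 of [1] ties the value of dynamic revenue sharing to the upper tail of the second bid. With independent bidders, this tail cannot be heavy unless some high reserve is very profitable.

**Lemma 3.1.** *Let $v_1,\dots,v_n$ be independent real random variables with top two values $v^{\mathsf f},v^{\mathsf s}$, and let $w>0$. Suppose $\mathbb E[\mathbf 1\{v^{\mathsf f}\ge y\}\max(y,v^{\mathsf s})]\le w$ for all $y>0$. Then for all $y>0$,*
$$\mathbb E(v^{\mathsf s}-y)^+\le w-yg(w/y)=\mathbb E(wY-y)^+.$$

**Theorem 3.2.** *In every standard market,*
$$\frac{J^S}{\bar J}\ \ge\ \alpha+(1-\alpha)\frac{g(q_0)}{q_0}\ \ge\ 1-(1-\alpha)\Big(1-\frac1n\Big)^n.$$
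*For every $q_0\in(0,1]$, the first inequality is an equality in $\mathcal E(kq_0)$. The second is an equality at $q_0=1$.*

Theorem 6.2 will show that $J^M/\bar J\to1$ as $T\to\infty$. So these are also the exact worst cases of $J^S/J^M$ over all horizons. Since $g(q)\ge q-q^2/2$, the single period scheme loses at most $(1-\alpha)q_0/2$. A large gain from dynamic revenue sharing therefore requires a high match rate.

## 4 Lower Bound for Multi Period Schemes

We next bound how quickly any policy can approach $\bar J$.

**Theorem 4.1.** *In the standard market $\mathcal E(k)$, for all $n\ge2$, $T\ge1$ and $\bullet\in\{M,P\}$,*
$$\frac{J^\bullet}{\bar J}=1-(1-\alpha)\frac{L_T^\bullet}{T}.$$

In this market, all reserves give the same expected revenue net of cost. The exchange loses money when a run of high prices pushes the seller's share above the cost of the items sold. Its only remedy would be to sell more items, but with no reserve it already sells all of them. Raising the reserve only adds risk.

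**Remark 4.2.** *The ties among reserves are not essential. For every $\eta>0$, there is a standard market with i.i.d. bids in which $\Pi(\cdot,c')$ is quasi-concave with a unique maximizer for all $c'\ge0$, and $J^\bullet/\bar J\le1-(1-\alpha)L_T^\bullet/T+\eta$.*

## 5 Comparative Analysis

We now drop each assumption in turn, starting with quasi-concavity. The experiments in [1] apply the refund policy to data that need not satisfy it, so we compare against fixed reserves. Let
$$J^F=T\sup_r\{kq(r)+\min(m(r),\alpha m(r))\}.$$
By (1) and the law of large numbers, $J^F/T$ is the best long-run profit per period of a fixed reserve under the multi period contract.

**Proposition 5.1.** *Let $z_n\in(0,1)$ be the solution of $z=\alpha+(1-\alpha)g(z)$. For arbitrary independent bids with $0<J^S<\infty$, we have $J^S\ge z_nJ^F$. Equality holds in a market with i.i.d. bids.*

As $n\to\infty$, $z_n$ decreases to the positive root $z_\infty$ of $(1-z)e^z=1-\alpha$. We have $z_\infty\sim\sqrt{2\alpha}$ as $\alpha\to0$. Next we drop independence.

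**Proposition 5.2.** *For arbitrary bids, $J^S\ge\alpha\bar J$. For every $\eta\in(0,1)$, there are correlated bids with quasi-concave $\Pi$ such that $J^M/\bar J\to1$ as $T\to\infty$, while for every $T$,*
$$J^S/\bar J\le\alpha+\eta\qquad\text{and}\qquad J^M/\bar J\le\alpha+T\eta.$$

Table 1 collects the three regimes.

| Bids | Dynamic schemes allowed | Worst ratio of single period to dynamic profit | Largest lift at $\alpha=0.25$ |
|---|---|---|---|
| standard | all | $1-(1-\alpha)/e$ | about 38% |
| independent | fixed reserve | $z_\infty$ | about 72% |
| correlated | all | $\alpha$ | 300% |

Table 1: Worst cases over $n$ and $T$, for a constant cost.

## 6 Heuristic Revenue Sharing Schemes

We return to standard markets and ask which policies match Theorem 4.1. Write $X\preceq X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for every convex $f$. Define
$$D(r)=Z(r)-\frac{m(r)}{q(r)}\mathbf 1\{b^{\mathsf f}\ge r\}.$$
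On a sale, this is the price minus the average sale price. Otherwise it is zero.

**Lemma 6.1.** *For every optimal pair $(\nu,r)$ of a standard market, $D(r)\preceq\frac{h(\nu)}{\nu}(Y-1)$.*

The bound does not deteriorate when sales are rare. This is why our guarantees depend on the number of auctions and not on the expected number of sales.

### 6.1 The Refund Policy

Let $J_0^\bullet$ be the profit from posting $r_0$ in every period and making the least payouts. For $\bullet=M$, this is the profit of [1, Algorithm 1], whose installments and refund add up to $cN_T+(1-\alpha)S_T^+$. For $\bullet=P$, the payouts are those of the hybrid policy in [1].

**Theorem 6.2.** *In every standard market, $J_0^\bullet/\bar J\ge1-\frac{1-\alpha}{\nu_0}L_T^\bullet/T$. For all $n\ge 2$ and $T\ge 1$, the infimum over standard markets is*
$$\inf\frac{J^\bullet_0}{\bar J}=1-\frac{1-\alpha}{\alpha}\cdot\frac{L^\bullet_T}{T}.$$
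*It is approached by markets with i.i.d. bids and unique optimal reserves.*

**Corollary 6.3.** *For all $\alpha$, $c$ and $n\ge2$, there is a fixed standard market with i.i.d. bids in which $\Pi(\cdot,c')$ is quasi-concave with a unique maximizer for every $c'\ge0$, and*
$$J^M-J_0^M=\Theta\big(\sqrt{T\ln T}\big).$$

Thus the bound $J^M-J_0^M=O(\sqrt T)$ of [1, Theorem 6.1] needs a hypothesis beyond those stated there. It does hold when the second bid has finite variance, as it has for bounded bids or increasing hazard rates.

### 6.2 The Repayment Policy

The factor $1/\nu_0$ arises because prices can be more volatile when $\nu$ is small. But a small $\nu$ also makes it cheap to reduce the deficit by raising the reserve. The next policy plays these two effects against each other.

---

**ALGORITHM 1:** Repayment policy for contract $\bullet$

1. Set $\epsilon=VT^{-1/3}$ and $\tau=\lceil T^{7/8}\rceil$. Throughout, make the least feasible payouts.
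2. **If** $T<64$ or $q_0\le T^{-5/9}$, post the single period reserve in every period and stop.
3. **If** $\nu_0=1$ or $m_0\ge\epsilon$, post $r_0$ in every period and stop.
4. Choose an optimal pair $(\nu_1,r_1)$ with $\nu_1\ge\nu_0$ and $r_1\ge r_0$ such that either $m(r_1)=2\epsilon$, or $\nu_1=1$ and $m(r_1)\le2\epsilon$.
5. **If** $\nu_1=1$, post $r_0$ in every period and stop.
6. Post $r_0$ for $T-\tau$ periods, and let $B'=B^\bullet(Z_1,\dots,Z_{T-\tau})$.
7. Let $d=m(r_1)-m_0$. Post $r_1$ for the next $\ell=\min(\tau,\lceil B'/d\rceil)$ periods, and $r_0$ afterwards.

---

The pair in line 4 exists by Lemma 2.2 and the intermediate value theorem.

**Theorem 6.4.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that in every standard market Algorithm 1 earns at least*
$$\Big(1-(1-\alpha)\frac{L_T^\bullet}{T}-C_\alpha T^{-5/9}\Big)\bar J.$$

The last term is polynomially smaller than $L_T^\bullet/T$. Together with Theorem 4.1, this gives the worst case over standard markets. For fixed $\alpha$ and $n$,
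$$\sup\Big(1-\frac{J^M}{\bar J}\Big)\sim(1-\alpha)\sqrt{\frac{(1-1/n)\ln T}{4\pi T}},\qquad \sup\Big(1-\frac{J^P}{\bar J}\Big)\sim(1-\alpha)\sqrt{\frac{(1-1/n)\ln T}{\pi T}}.$$
The worst-case loss of the refund policy can therefore be reduced asymptotically by the factor $1/\alpha$, and by no more.

## A Proof of Results

We use two standard facts about the convex order [11, Section 3.A].

- For centered $X$ and $X'$, we have $X\preceq X'$ if and only if $\mathbb E(X-t)^+\le\mathbb E(X'-t)^+$ for all $t\ge0$ and $\mathbb E(-t-X)^+\le\mathbb E(-t-X')^+$ for all $t>0$.
- If $(X_t)$ and $(X'_t)$ each have independent coordinates and $X_t\preceq X'_t$, then $\mathbb Ef(X_1,\dots,X_T)\le\mathbb Ef(X'_1,\dots,X'_T)$ for every convex Lipschitz $f$. This follows by replacing one coordinate at a time.

### A.1 Proof of Lemma 2.2

*Proof.* Since bids are atomless, $q$ and $m(r)=(r-\bar c)q(r)+\mathbb E(b^{\mathsf s}-r)^+$ are continuous. Since $q$ is non-increasing, $kq(r)/\nu+m(r)$ has increasing differences in $(\nu,r)$. So if $(\nu,r)$ and $(\nu',r')$ are optimal and $\nu\le\nu'$, then $(\nu,\min(r,r'))$ and $(\nu',\max(r,r'))$ are optimal too.

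Given an optimal pair $(\nu,r)$, we can therefore choose an optimal pair $(1,\hat r)$ with $\hat r\ge r$. Every $\nu'\in[\nu,1]$ then has an optimal reserve in $[r,\hat r]$. Let $\Gamma$ be the set of optimal pairs in $[\nu,1]\times[r,\hat r]$. It is compact, and by quasi-concavity its section at each $\nu'$ is a nonempty interval. A partition of $\Gamma$ into two nonempty closed sets would project to such a partition of $[\nu,1]$. Hence $\Gamma$ is connected.

Apply this with $\nu=\alpha$. If neither $(\alpha,r)$ nor $(1,\hat r)$ is balanced, then $m(r)<0<m(\hat r)$, so $m$ vanishes somewhere on $\Gamma$. Finally, a balanced pair $(\nu,r)$ satisfies
$$h(\nu')\ge kq(r)+\nu'm(r)\ge kq(r)+\nu m(r)=h(\nu)>0$$
for all $\nu'\in[\alpha,1]$. □

### A.2 Proof of Lemma 2.3

*Proof.* The value of $L_1^\bullet$ is (2) at $y=1$.

**Step 1 (asymptotics).** Let $X_t$ be i.i.d., centered and bounded below, with $\Pr[X_t>y]\sim\beta/y^2$ for some $\beta>0$. We claim that
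$$\mathbb E\Big(\sum_{t\le T}X_t\Big)^-=\mathbb E\Big(\sum_{t\le T}X_t\Big)^+\sim\sqrt{\frac{\beta\,T\ln T}{2\pi}}.\tag{4}$$
Replace $X_t$ by $\min(X_t,\sqrt T)$ and recenter. This changes the sum by $O(\sqrt T)$ in $L^1$. The new terms are $O(\sqrt T)$ in absolute value, and their total variance is asymptotic to $\beta T\ln T$. By Lindeberg's theorem, the normalized sum tends to a standard normal. It is bounded in $L^2$, so the expected positive parts converge as well. This proves (4).

For $X_t=Y_t-1$ we have $\beta=\binom n2/n^2=(1-1/n)/2$, which gives $L_T^M$. Kac's formula [9] states that $\mathbb E\max_{0\le t\le T}W_t=\sum_{t=1}^T\mathbb EW_t^+/t$ for every random walk with integrable i.i.d. steps. It gives $L_T^P\sim2L_T^M$.

**Step 2 (tail).** A union bound gives $\Pr[Y>y]\le1/(2y^2)$. For $0<\lambda\le1$, integrating this tail yields
$$\mathbb Ee^{-\lambda Y}\le1-\lambda+\mathbb E\min(\lambda^2Y^2,\lambda Y)\le1-\lambda+\lambda^2\big(2+\ln(1/\lambda)\big).$$
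Take $\lambda=1/\kappa_t$. Since $1\le\kappa_t\le t$, we get $\mathbb Ee^{-\lambda W_t}\le e^2$. Doob's maximal inequality for the time-reversed walk gives $\Pr[B^P>a]\le e^{2-a/\kappa_t}$. Integration proves (3). □

### A.3 Proof of Lemma 3.1

*Proof.* By scaling, assume $w=1$.

**Step 1 (order statistics).** We show that $\Pr[v^{\mathsf f}\ge y]\le g(z)$ implies $\Pr[v^{\mathsf s}\ge y]\le g(z)-zg'(z)$. This is trivial for $z\ge n$. Since $g-zg'$ is non-decreasing, we may assume that $\Pr[v^{\mathsf f}\ge y]=g(z)$ with $z<n$.

Let $a_i=\Pr[v_i<y]$, so that $\prod_i a_i=(1-z/n)^n$. By the AM–GM inequality, the probability that exactly one $v_i$ reaches $y$ is
$$\prod_ia_i\cdot\sum_i\Big(\frac1{a_i}-1\Big)\ge\Big(1-\frac zn\Big)^n n\Big(\frac1{1-z/n}-1\Big)=zg'(z).$$
Subtracting this from $g(z)$ proves the claim.

**Step 2 (comparison).** The hypothesis says that $y\Pr[v^{\mathsf f}\ge y]+\mathbb E(v^{\mathsf s}-y)^+\le1$. Let
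$$\Delta(y)=\mathbb E(v^{\mathsf s}-y)^+-\mathbb E(Y-y)^+.$$
If $\Delta(y)>0$, then (2) gives $\Pr[v^{\mathsf f}\ge y]<g(1/y)$, and Step 1 gives $\Pr[v^{\mathsf s}\ge y]\le\Pr[Y>y]$. So the Lipschitz function $\Delta$ has nonnegative derivative almost everywhere on $\{\Delta>0\}$. Once positive, it can never decrease. But $\Delta(y)\to0$ as $y\to\infty$, so $\Delta\le0$. □

### A.4 Proof of Theorem 3.2

*Proof.* **Step 1 (choice of reserve).** Take an optimal pair $(\alpha,r)$. If $r\ge\bar c$, then $\sigma(r)=h(\alpha)\ge V$ and we are done. Otherwise, Lemma 2.2 gives an optimal pair $(\nu,r)$ with either $r=\bar c$, or $\nu=1$ and $r\le\bar c$. In both cases, writing $h=h(\nu)$,
$$\sigma(r)=h-(\nu-\alpha)\,\mathbb E(b^{\mathsf s}-\bar c)^+.$$
Apply Lemma 3.1 to the bids minus $\bar c-k/\nu$, with $w=h/\nu$ and $y=k/\nu$. This gives
$$\sigma(r)\ge\frac\alpha\nu h+\Big(1-\frac\alpha\nu\Big)k\,g(h/k).\tag{5}$$

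**Step 2 (comparison with $V$).** Let $\theta=\min(q_0,V/k)$. We claim that
$$V=k\theta+\alpha m_0^+\qquad\text{and}\qquad h\ge k\theta+\nu m_0^+.$$
If $m_0>0$, then $\nu_0=\alpha$ and $\theta=q_0$, and the inequality follows by evaluating the objective at $r_0$. If $m_0\le0$, then $k\theta=V\le h$.

Now substitute in (5), using $g(\theta)\le\theta$ and $\alpha/\nu\ge\alpha$:
$$\sigma(r)\ge\alpha m_0^++k\big(\alpha\theta+(1-\alpha)g(\theta)\big)\ge V\Big(\alpha+(1-\alpha)\frac{g(\theta)}\theta\Big).$$
By concavity, $g(\theta)/\theta\ge g(q_0)/q_0\ge g(1)$. This proves both inequalities.

**Step 3 (tightness).** In $\mathcal E(w)$ with $w=kq_0$, any reserve with match rate $q_0$ forms a balanced pair with $\nu=1$. So $V=w$. For every $r$ we have $\sigma(r)=w-(1-\alpha)\mathbb EZ(r)^+$.

For $r\le\bar c$, (2) gives $\mathbb EZ(r)^+=w-kg(q_0)$. For $r>\bar c$, we have $\mathbb EZ(r)^+=w-kq(r)\ge w-kg(q_0)$. Hence $\max_r\sigma(r)=\alpha w+(1-\alpha)kg(q_0)$. □

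### A.5 Proof of Theorem 4.1 and Remark 4.2

*Proof.* In $\mathcal E(k)$ we have $V=k$ and $b^{\mathsf s}=c+kY$. For every $r$, the nonnegative variable $G=k\mathbf 1\{b^{\mathsf f}\ge r\}+Z(r)$ has mean $\Pi(r,c)=k$. By (1), any policy with least payouts earns
$$kT-(1-\alpha)\,\mathbb E\max_{t\in A^\bullet}S_t.$$
With reserve $0$, the expectation equals $kL_T^\bullet$. We show that no policy makes it smaller.

**Step 1 (one period).** On $\{b^{\mathsf s}\ge r\}$ we have $G=kY$. On the complementary event, $G\in\{0,r-c\}$ and $kY\in[0,r-c]$. The two variables have the same integral over that event, because their means agree. Bounding a convex function by its chord on $[0,r-c]$ shows that $kY\preceq G$.

Since $Z(r)\ge G-k$, every non-decreasing convex Lipschitz $f$ satisfies
$$\mathbb Ef(Z(r))\ge\mathbb Ef(k(Y-1)).$$

**Step 2 (induction).** Let $f_t(z_1,\dots,z_t)$ be the expected maximum, over $A^\bullet$, of the partial sums of
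$$z_1,\dots,z_t,\ k(Y_{t+1}-1),\dots,k(Y_T-1).$$
It is non-decreasing, convex and Lipschitz in $z_t$. Conditioning on the past and on the reserve of period $t$, Step 1 gives
$$\mathbb Ef_t(Z_1,\dots,Z_t)\ge\mathbb Ef_{t-1}(Z_1,\dots,Z_{t-1}).$$
Hence $\mathbb E\max_{t\in A^\bullet}S_t\ge f_0=kL_T^\bullet$. This proves the theorem.

**Step 3 (unique reserves).** Call a continuous function $R$ on $[0,1]$ *admissible* if it is strictly concave and continuously differentiable on $(0,1]$, with $R(0)>0$, $R(1)=0$ and $R'(0+)=\infty$. Then $R(x)/x$ decreases strictly from $\infty$ to $0$. For i.i.d. bids $R(U_i)/U_i$, direct differentiation gives
$$\frac{d}{dx}\Pi\big(R(x)/x,\,c'\big)=n(1-x)^{n-1}\big(R'(x)-c'\big).$$
So the market is standard, and $\Pi(\cdot,c')$ is quasi-concave with a unique maximizer for every $c'\ge0$.

For $0<\delta<1/2$, the function
$$R_\delta(x)=1+\delta\sqrt x-(1+\delta)x^{1/\delta}\tag{6}$$
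is admissible, and so is $R(x)=c(x-x^{1/\delta})+\frac{k}{(1+\delta)n}R_\delta(x)$. The bids $R(U_i)/U_i$ are at most $c+k/(nU_i)$ and converge to it as $\delta\to0$.

Any policy for these bids can be imitated in $\mathcal E(k)$ by posting reserves at the same quantiles. The imitation makes the same sales at weakly higher prices, so by (1) it earns at least as much. Also $V\ge k-|m(0)|$, and $m(0)\to0$ by dominated convergence. This proves the remark. □

### A.6 Proof of Proposition 5.1

*Proof.* Scale money so that $k=1$, and let $w=J^S/T$. Define $\psi(z)=(z-(1-\alpha)g(z))/\alpha$. This function is strictly increasing, with $\psi(0)=0$ and $\psi(1)>1$. So $z_n$ is the unique solution of $\psi(z)=1$.

The variables $u(b_i)$ satisfy the hypothesis of Lemma 3.1. Taking $y=u(\bar c)=1$ gives $\alpha\,\mathbb E(b^{\mathsf s}-\bar c)^+\le w-g(w)$.

For $r\ge\bar c$, the objective defining $J^F$ equals $\sigma(r)\le w$. For $r\le\bar c$,
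$$q(r)+m(r)=\sigma(r)+(1-\alpha)\mathbb E(b^{\mathsf s}-\bar c)^+\le\psi(w),$$
and therefore $q(r)+\alpha m(r)\le\alpha\psi(w)+1-\alpha$. The ratio $\psi(w)/w$ is non-decreasing in $w$, while
$$\frac{\alpha\psi(w)+1-\alpha}{w}=1+(1-\alpha)\frac{1-g(w)}w$$
is non-increasing. Both equal $1/z_n$ at $w=z_n$, so the smaller of the two never exceeds $1/z_n$. This proves the inequality.

For equality, define the bids by $u(b_i)=z_n/(nU_i)$. By (2), $\sigma(r)=z_n$ for all $r$, and $q(0)+m(0)=\psi(z_n)=1$. Since $q(0)=1$, we get $m(0)=0$ and $J^F\ge T$. □

### A.7 Proof of Proposition 5.2

*Proof.* We have $V\le h(1)=\sup_{r\ge c}\Pi(r,c)$, and $u(x)\ge\alpha(x-c)$ for $x\ge c$. Hence $J^S\ge\alpha\bar J$.

Now let all buyers submit the same bid $b$, equal to $c+k/\eta$ with probability $\eta$ and to $c$ otherwise. The function $\Pi(r,c')=\mathbb E[(b-c')\mathbf 1\{b\ge r\}]$ is non-decreasing up to $r=c'$ and non-increasing afterwards. We have $q(0)=1$, $m(0)=0$ and $h(1)=k$. So $V=k$, and the reserve $0$ shows that $J^M/\bar J\to1$.

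If no high bid occurs, profit is at most $0$. Otherwise it is at most $\alpha$ times the revenue, which is at most $\alpha\sum_t(b_t-c)+\alpha cT$. A high bid occurs with probability at most $T\eta$, and $\alpha c\le k$. Therefore $J^M\le\alpha kT+kT^2\eta$. The case $T=1$ gives the bound on $J^S/\bar J$. □

### A.8 Proof of Lemma 6.1

*Proof.* Let $c'=\bar c-k/\nu$, and scale money so that $\Pi(r,c')=h(\nu)/\nu=1$. Write $q=q(r)>0$, $\rho=r-c'$, $v^{\mathsf s}=b^{\mathsf s}-c'$ and $X=\max(\rho,v^{\mathsf s})$. Given a sale, $X$ has mean $1/q$. Hence $\rho\le1/q$ and
$$D(r)=(X-1/q)\mathbf 1\{b^{\mathsf f}\ge r\}.$$
Also $X\ge0$ almost surely on a sale, since otherwise the reserve $c'$ would earn strictly more than $r$. Lemma 3.1 applies to the bids minus $c'$ with $w=1$.

**Step 1 (upper tail).** For $t\ge0$,
$$\mathbb E(D(r)-t)^+=\mathbb E(v^{\mathsf s}-1/q-t)^+\le\mathbb E(Y-1/q-t)^+\le\mathbb E(Y-1-t)^+.$$

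**Step 2 (lower tail).** Fix $t>0$ and let $y=1/q-t$. If $y\le\max(0,\rho)$, then $\mathbb E(-t-D(r))^+=0$. Otherwise,
$$\mathbb E(-t-D(r))^+=qy-1+\mathbb E(v^{\mathsf s}-y)^+\le\Phi(y),\qquad\text{where }\Phi(y)=y\Big(\frac1{y+t}-g(1/y)\Big).$$
Set $\Phi(0)=0$ and $y_0=(1-t)^+\le y$. By (2), $\Phi(y_0)=\mathbb E(1-t-Y)^+\ge0$, so we must show that $\Phi(y)\le\Phi(y_0)$. It suffices to prove that $\Phi'\le0$ at every point of $(y_0,\infty)$ where $\Phi>0$.

At such a point $y$, put $z=1/y$ and $p=1/(y+t)$. Then $g(z)<p\le1$ and
$$\Phi'(y)=p-\frac{p^2}z-g(z)+zg'(z).$$

**Case 1 ($z\le3/2$).** Here $g(z)\ge1-e^{-z}\ge z/2$. Since $p-p^2/z$ decreases for $p\ge z/2$, we get $\Phi'(y)\le zg'(z)-g(z)^2/z$. With $x=1-z/n$, the AM–GM inequality gives
$$g(z)=\frac zn\big(1+x+\dots+x^{n-1}\big)\ge zx^{(n-1)/2}=z\sqrt{g'(z)}.$$
Hence $\Phi'(y)\le0$.

**Case 2 ($z>3/2$).** Write
$$z\Phi'(y)=z(1-g(z))+z^2g'(z)-\big[z(1-p)+p^2\big].$$
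The bracket is at least $\frac32(1-p)+p^2\ge\frac{15}{16}$. The first term is at most $ze^{-z}\le\frac32e^{-3/2}<0.335$. The second term is largest at $z=2n/(n+1)$, where it equals
$$\frac{4n^2}{n^2-1}\Big(\frac{n-1}{n+1}\Big)^n.$$
This is $16/27$ for $n=2$, $9/16$ for $n=3$, and at most $\frac{64}{15}e^{-2}$ for $n\ge4$. All three are below $0.6$. Since $0.935<15/16$, we get $\Phi'(y)<0$. □

### A.9 Proof of Theorem 6.2 and Corollary 6.3

*Proof.* By Lemma 6.1, $D(r_0)\preceq(V/\nu_0)(Y-1)$.

**Case 1 ($m_0\ge0$).** Here $\mathbb E[kN_T+\alpha S_T]=TV$ and $Z(r_0)\ge D(r_0)$. Since $B^\bullet$ is non-increasing and convex, the expected deficit is at most $(V/\nu_0)L_T^\bullet$. The second form of (1) gives the bound.

**Case 2 ($m_0<0$).** Here $\nu_0=1$, $\mathbb E[kN_T+S_T]=TV$ and $Z(r_0)\le D(r_0)$. The maximum of the partial sums is non-decreasing and convex in the steps, so its expectation is at most $VL_T^\bullet$. The first form of (1) gives the bound.

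**Tightness.** Take bids $wR_\delta(U_i)/(nU_i)$, with $R_\delta$ as in (6). Step 3 of Appendix A.5 applies to this market. The optimal reserve for $\nu=\alpha$ sits at the quantile $x_\delta$ where $R'_\delta$ vanishes. For each fixed $x\in(0,1)$, we have $R_\delta'(x)>0$ once $\delta$ is small. So $x_\delta\to1$, and the match rate $q_\delta$ tends to $1$.

The revenue of one auction at this reserve is $wX_\delta$, where $X_\delta$ does not depend on $w$. We have $X_\delta\to Y$ almost surely and $0\le X_\delta\le2Y+2/(nx_\delta)$, so the convergence also holds in $L^1$.

Choose $w=w_\delta=\bar c\,q_\delta/\mathbb EX_\delta$, which tends to $\bar c$. The reserve then has $m=0$, so it is balanced and $V=kq_\delta\to k$. It attains $h(\nu)$ at every minimizer $\nu$ of $h$, so by uniqueness it equals $r_0$. Finally, $Z(r_0)\to\bar c(Y-1)$ in $L^1$. By (1),
$$\frac{J_0^\bullet}{\bar J}\to1-(1-\alpha)\frac{\bar c\,L_T^\bullet}{kT}=1-\frac{1-\alpha}\alpha\cdot\frac{L_T^\bullet}T.$$

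**The corollary.** Fix $\delta$ so small that $w_\delta>k\ge V$. Since $R_\delta(0)=1$,
$$\Pr[Z(r_0)>y]\sim\frac{w_\delta^2(1-1/n)}{2y^2}.$$
By (4), $\bar J-J_0^M\sim(1-\alpha)w_\delta L_T^M$. Theorem 6.4, whose proof does not use the corollary, gives $0\le\bar J-J^M\le(1+o(1))(1-\alpha)VL_T^M$. Subtracting proves the claim. □

### A.10 Proof of Theorem 6.4

*Proof.* Scale money so that $V=1$. Constants in $O(\cdot)$ depend only on $\alpha$. We show that the policy falls short of $\bar J=T$ by at most $(1-\alpha)L_T^\bullet+O(T^{4/9})$. For a random variable $X$ determined by one auction, $B_t^\bullet[X]$ denotes $B^\bullet$ applied to its values in $t$ periods.

We use two estimates. First, suppose $D\preceq w(Y-1)$ with $w\le2/\alpha$. We have $\kappa_\tau=O(T^{4/9})$ and $\epsilon\tau\ge T^{13/24}$. So (3) gives, for all $t\le T$,
$$\mathbb EB^P_\tau[D]=O(T^{4/9}),\qquad \mathbb E\big(B^P_t[D]-\epsilon\tau\big)^+=O(1).\tag{7}$$
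Second, let $\xi_1,\dots,\xi_t$, with $t\le T$, be independent and centered with variances $O(T^{-1/9})$. Doob's $L^2$ inequality for the reversed sums gives
$$\mathbb EB^P(\xi_1,\dots,\xi_t)=O(T^{4/9}).\tag{8}$$

**Case 1 (the policy stops in line 2).** The reserve found in Appendix A.4 loses at most $Tq_0/2$, by Theorem 3.2. This is $O(T^{4/9})$.

From now on, $\epsilon\le1/4$ and $q_0>T^{-5/9}$, so $\epsilon^2/q_0\le T^{-1/9}$.

**Case 2 ($\nu_0=1$).** The first claim of Theorem 6.2 bounds the loss by $(1-\alpha)L_T^\bullet$.

From now on, $\nu_0<1$. Hence $m_0\ge0$ and $kq_0+\alpha m_0=1$. By (1), posting $r_0$ throughout loses $(1-\alpha)\mathbb EB_T^\bullet[Z(r_0)]$.

**Case 3 ($m_0\ge\epsilon$).** We have $Z(r_0)\ge D(r_0)+\epsilon+\xi$, where $\xi=\epsilon(\mathbf 1\{b^{\mathsf f}\ge r_0\}/q_0-1)$ is centered with variance at most $\epsilon^2/q_0$. Separating suffixes of length at most $\tau$ from longer ones gives
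$$B_T^\bullet[Z(r_0)]\le B_\tau^P[D(r_0)]+\big(B_T^P[D(r_0)]-\epsilon\tau\big)^++B_T^P[\xi],$$
where the first term uses the last $\tau$ periods. By Lemma 6.1, (7) and (8), the expectation is $O(T^{4/9})$.

**Case 4 ($0\le m_0<\epsilon$).** Write $q_1=q(r_1)$ and $m_1=m(r_1)\le2\epsilon$.

**Step 1 (the two reserves are close).** Optimality of $(\nu_1,r_1)$ gives
$$0\le k(q_0-q_1)\le\nu_1(m_1-m_0).\tag{9}$$
In particular $m_1\ge0$. Also,
$$1\le h(\nu_1)\le h(\nu_0)+(\nu_1-\nu_0)m_1\le1+2\epsilon.$$
Thus $kq_1\ge1-2\epsilon\ge1/2\ge kq_0/2$. Every sale at reserve $r_1$ has price at least $r_1$, so $(r_1-\bar c)^+\le m_1/q_1\le4\epsilon/q_0$.

Since $Y\ge0$, Lemma 6.1 gives $Z(r_j)\ge D(r_j)\ge-2/\alpha$ almost surely for $j=0,1$. Let $\Delta=Z(r_1)-Z(r_0)$. It vanishes when $b^{\mathsf s}\ge r_1$, and otherwise both of its terms lie in $[-2/\alpha,4\epsilon/q_0]$. So $|\Delta|\le2/\alpha+4\epsilon/q_0$.

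Moreover, $\Delta$ is negative only if $r_0\le b^{\mathsf f}<r_1$, and then $\Delta\ge-4\epsilon/q_0$. Hence $\mathbb E\Delta^-\le4\epsilon$ and $\mathbb E|\Delta|\le10\epsilon$. It follows that
$$\mathbb E\Delta^2=O(\epsilon+\epsilon^2/q_0)=O(T^{-1/9}).$$

**Step 2 (the deficit under $r_0$).** Put $D=D(r_1)$, and for $j=0,1$ write
$$Z(r_j)=m_j+D+\xi^{(j)}.$$
The variable $\xi^{(1)}$ is centered with variance at most $m_1^2/q_1=O(T^{-1/9})$. By Step 1, $\xi^{(0)}=\xi^{(1)}-\Delta+\mathbb E\Delta$ is also centered with variance $O(T^{-1/9})$.

Lemma 6.1 gives $D\preceq w(Y-1)$ with $w\le(1+2\epsilon)/\nu_1\le2/\alpha$. Since $m_0\ge0$, we have $B_t^\bullet[Z(r_0)]\le B_t^\bullet[D]+B_t^P[\xi^{(0)}]$. By (3), $\epsilon L_T^\bullet=O(T^{4/9})$. Together with (7) and (8), this gives for all $t\le T$
$$\mathbb EB_t^\bullet[Z(r_0)]\le\frac{L_T^\bullet}{\nu_1}+O(T^{4/9}),\qquad\mathbb E\big(B_t^\bullet[Z(r_0)]-\epsilon\tau\big)^+=O(T^{4/9}).\tag{10}$$
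If $\nu_1=1$, the first bound finishes the proof. Otherwise $d=m_1-m_0\in[\epsilon,2\epsilon]$, and the policy reaches line 6.

**Step 3 (the final deficit is small).** Condition on the first $T-\tau$ periods, which fixes $B'$ and $\ell$. The remaining $Z_t$ are then independent. Their means are nonnegative and sum to at least $\ell d$. Let $\zeta$ be the vector of their deviations from these means. Under either contract,
$$B^\bullet(Z_1,\dots,Z_T)\le(B'-\ell d)^++B^P(\zeta)\le(B'-\epsilon\tau)^++B^P(\zeta).$$
Each coordinate of $\zeta$ has the form $D+\xi^{(j)}$. By (7), (8) and (10), the expected final deficit is $O(T^{4/9})$.

**Step 4 (the cost of repayment).** By (9), each period at reserve $r_1$ lowers $\mathbb E[kN_T+\alpha S_T]$ by
$$k(q_0-q_1)-\alpha d\le(\nu_1-\alpha)d.$$
Since $\ell d\le B'+d$, (10) bounds the total reduction by
$$(\nu_1-\alpha)(\mathbb EB'+d)\le\Big(1-\frac\alpha{\nu_1}\Big)L_T^\bullet+O(T^{4/9})\le(1-\alpha)L_T^\bullet+O(T^{4/9}).$$
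Combining this with Step 3 in the second form of (1) completes the proof. □
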